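# Do quadratic variations determine the spectral density of a Gaussian process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean of the generalized quadratic variations of a Gaussian process with stationary increments, as a function of the scale $a>0$. For a filter on integer nodes with $M$ vanishing moments, an index $H\in(0,M)$ is called exceptional if this mean can be equivalent to $ca^{2H}$ at small scales while the spectral tail is not asymptotically a power law of that index. We prove that the exceptional set is either finite or dense in an interval, and that it can be finite only if the span of the filter is at least $2^{M-1}$. This bound is attained by exactly one squared frequency response, up to a constant. For finite differences and Daubechies filters of order $M\ge3$, the mean at all scales does not determine the spectral density. For the extremal filters, which include second differences, it does. Given a continuous path on $[0,T]$, their quadratic variations estimate a locally $s$-Hölder density at rate $T^{-s/(2s+1)}$, under a power-law bound with low-frequency index below $3/4$.

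## 1 Introduction

Let $X$ be a centred Gaussian process with stationary increments and spectral density $f$, so that (Yaglom, 1958)
$$X(t)=\int_{\mathbb R}(e^{it\xi}-1)f^{1/2}(\xi)\,dW(\xi).$$
For a filter $(\alpha_0,\dots,\alpha_q)$ with zero sum, a scale $a>0$ and a shift $b$, put
$$Q(a,b)=\sum_{j=0}^q\alpha_jX(b+ja),\qquad \mathcal V(a)=\mathbb E\,Q(a,b)^2 .$$
The generalized quadratic variations are averages of $Q(a,b)^2$ over the shifts. They estimate the curve $\mathcal V$.

The basic example is fractional Brownian motion (fBm), with $f(\xi)=|\xi|^{-2H-1}$. Here $\log\mathcal V(a)$ is affine in $\log a$ with slope $2H$, which gives the usual estimators of $H$ (Guyon and León, 1989; Istas and Lang, 1997; Coeurjolly, 2001).

Bardet, Bertrand and Billat (2008) observe that self-similarity is seldom checked, and they estimate $f$ by wavelets in order to check it. In their Section 4.1 they set the quadratic variations aside, on the ground that $\mathcal V(a)$ does not give access to $f$ at every frequency. This suggests a question. *For which filters does the whole curve $\mathcal V$ determine $f$, and when does a straight log-log plot imply a power-law spectrum?*

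The answer depends on the arithmetic of the filter. Second differences determine $f$, and third differences do not. For a dense set of $H$ in $[1/2,1]$, some process that is not self-similar has exactly the third-difference curve of an fBm of index $H$.

Our main result, Theorem 4.2, shows that every short filter has a defect of this kind. A span $q=M$ is enough for $M$ vanishing moments. But unless $q\ge2^{M-1}$, the misleading indices are dense in some subinterval of $(0,M)$. This bound is sharp.

Section 2 sets out the hypotheses. Section 3 reduces the question to the zeros of a Dirichlet polynomial. Section 4 discusses earlier work, treats the usual filters and proves the main theorem. Section 5 builds an estimator of $f(\xi)$ from the extremal filters, and Section 6 gives numerical examples.

## 2 Hypotheses and notation

Hypothesis (F1) is in force throughout. Hypothesis (F2) is used only in Section 5.

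**(F1)** *The function $f$ is Borel, even and nonnegative, and $\int(1\wedge\xi^2)f(\xi)\,d\xi<\infty$.*

**(F2)** *There are $L>0$ and $0<H_1\le H_0<3/4$ such that*
$$f(\xi)\le \bar f(\xi):=L\big(|\xi|^{-2H_0-1}+|\xi|^{-2H_1-1}\big).$$

A filter has *order* $M\ge1$ and *span* $q$ if it satisfies the following condition.

**A$(M,q)$** *The $\alpha_j$ are real, $\alpha_0\alpha_q\neq0$, and $A(u)=\sum_j\alpha_je^{iju}$ has a zero of order exactly $M$ at $u=0$.*

Let $v(t)=\mathbb EX(t)^2=2\int(1-\cos t\xi)f(\xi)\,d\xi$ and $c_k=-\sum_j\alpha_j\alpha_{j+k}$. Then
$$|A(u)|^2=2\sum_{k=1}^qc_k(1-\cos ku),\qquad \mathcal V(a)=\int_{\mathbb R}|A(a\xi)|^2f(\xi)\,d\xi=\sum_{k=1}^qc_k\,v(ka).\tag{1}$$
The *Dirichlet polynomial* of the filter is
$$D(z)=\sum_{k=1}^qc_k\,k^z .$$

The filter *determines the spectral density* if two densities satisfying (F1) and having the same curve $\mathcal V$ on $(0,\infty)$ are equal almost everywhere.

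An index $H\in(0,M)$ is *exceptional* if, for some $f$ satisfying (F1) and some $c>0$,
$$\mathcal V(a)\sim c\,a^{2H}\ \text{ as }a\to0,\qquad\text{but}\qquad x^{2H}\int_x^\infty f(\xi)\,d\xi\ \text{ has no limit as }x\to\infty .$$
We write $\mathcal E$ for the set of exceptional indices and $\overline{\mathcal E}$ for its closure in $(0,M)$.

**Remark 2.1.**

- Indices above $1$ are compatible with (F1), since only high frequencies are involved. The values fitted on a frequency band to the heart-rate data of Bardet, Bertrand and Billat (2008) all exceed $1$.
- The $M$-th difference has $q=M$ and $c_k=(-1)^{k-1}\binom{2M}{M+k}$.
- The Daubechies high-pass filter of order $M$ has $q=2M-1$, and $|A(u)|^2$ is proportional to $\int_0^u\sin^{2M-1}t\,dt$ (see Daubechies, 1992). Hence $c_k=0$ for even $k$ and, up to a positive factor,
$$c_{2j-1}=\frac{(-1)^{j-1}}{2j-1}\binom{2M-1}{M-j}.$$
Here this filter is dilated, as in Coeurjolly (2001). It is not iterated by the pyramid algorithm.
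- Since $Q(a,b)$ is Gaussian, $\mathcal V$ also determines $\mathbb E|Q(a,b)|^r$ for every $r>0$. Other power variations therefore have the same ambiguities.

## 3 Analysis of the curve $\mathcal V$

**Lemma 3.1.** *For $0<\operatorname{Re}z<2M$,*
$$m(z):=\int_0^\infty|A(u)|^2u^{-1-z}\,du=\frac{\pi\,D(z)}{\Gamma(z+1)\sin(\pi z/2)}.$$
*In this strip, $m$ and $D$ have the same non-real zeros. For $\sigma\in(0,2M)$, $D(\sigma)$ has the sign of $\sin(\pi\sigma/2)$, so it vanishes exactly at $2,4,\dots,2M-2$.*

**Proof.** For $0<\operatorname{Re}z<2$, use (1) and
$$\int_0^\infty(1-\cos u)u^{-1-z}\,du=\frac{\pi}{2\Gamma(z+1)\sin(\pi z/2)}.$$
The identity extends analytically because $|A(u)|^2\le C(1\wedge u^{2M})$. Finally, $m>0$ on $(0,2M)$. ∎

### When is a straight line misleading?

We use Wiener's second Tauberian theorem (Wiener, 1932; Korevaar, 2004, Chapter II). Let $\mathcal W$ be the class of continuous functions $h$ with $\sum_{n\in\mathbb Z}\max_{[n,n+1]}|h|<\infty$, and let $\nu$ be a positive measure with $\sup_n\nu([n,n+1])<\infty$. Suppose that
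$$\int h(x-y)\,\nu(dx)\longrightarrow\ell\int h\qquad(y\to+\infty)$$
for one $h\in\mathcal W$ whose Fourier transform has no real zero. Then the same holds for every $h\in\mathcal W$.

**Proposition 3.1.** *An index $H\in(0,M)$ is exceptional if and only if $D(2H+i\tau)=0$ for some real $\tau\ne0$. If this holds and $H<1$, then all the densities*
$$f_\varepsilon(\xi)=|\xi|^{-2H-1}\big(1+\varepsilon\cos(\tau\log|\xi|)\big),\qquad|\varepsilon|\le1,\tag{2}$$
*have the same curve $\mathcal V(a)=2m(2H)a^{2H}$.*

**Proof.** Suppose that $D(2H+i\tau)=0$. Since $\int_0^\infty|A(a\xi)|^2\xi^{-1-z}d\xi=a^zm(z)$, the integral in (1) equals $2m(2H)a^{2H}$ for each $f_\varepsilon$. If $H\ge1$, set $f_\varepsilon=0$ on $(-1,1)$ to obtain (F1); this changes $\mathcal V$ by $O(a^{2M})$. For $x\ge1$,
$$x^{2H}\int_x^\infty f_\varepsilon=\frac1{2H}+\varepsilon\operatorname{Re}\frac{x^{-i\tau}}{2H+i\tau},$$
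which has no limit when $\varepsilon\neq0$.

Conversely, suppose there is no such zero and that $\mathcal V(a)\sim ca^{2H}$. As above, we may assume $f=0$ on $(-1,1)$. Put
$$h(x)=|A(e^x)|^2e^{-2Hx},\qquad\nu(dx)=e^{(2H+1)x}f(e^x)\,dx.$$
Then $h\in\mathcal W$, its Fourier transform $m(2H+i\tau)$ has no real zero, and
$$\int h(x-y)\,\nu(dx)=\tfrac12e^{2Hy}\,\mathcal V(e^{-y})\longrightarrow c/2.$$
The function $h$ is nonnegative and bounded below on some interval, so $\sup_n\nu([n,n+1])<\infty$. Thus Wiener's theorem applies. Squeezing $e^{-2Hx}\mathbf 1_{x\ge0}$ between members of $\mathcal W$ gives $x^{2H}\int_x^\infty f\to c/(4Hm(2H))$. ∎

### When does the curve determine $f$?

**Proposition 3.2.** *A filter determines the spectral density if and only if $\mathcal E\cap(0,1)=\emptyset$.*

**Proof.** Necessity follows from (2). For sufficiency we use the Carleman transform, as in the theory of mean-periodic functions. By Lemma 3.1 and Proposition 3.1, $D$ has no zero in $0<\operatorname{Re}z<2$.

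Take two densities with the same curve and put $g(x)=(v_1-v_2)(e^x)$. Then $\sum_kc_kg(x+\log k)=0$. By dominated convergence, $g(x)=o(e^{2x})$ at $+\infty$ and $g(x)=o(1)$ at $-\infty$. Define
$$G_+(z)=\int_0^\infty g(x)e^{-zx}dx\quad(\operatorname{Re}z>2),\qquad G_-(z)=-\int_{-\infty}^0g(x)e^{-zx}dx\quad(\operatorname{Re}z<0).$$
Integrating the equation for $g$ against $e^{-zx}$ on each half-line gives
$$D(z)G_\pm(z)=N(z):=\sum_kc_kk^z\int_0^{\log k}g(x)e^{-zx}dx.$$
So the meromorphic function $G=N/D$ extends both $G_+$ and $G_-$.

It has no pole in the open strip. It has none on the boundary lines either, because $G_+(z)=o(1/(\operatorname{Re}z-2))$ and $G_-(z)=o(1/|\operatorname{Re}z|)$ near those lines. Hence $G$ is entire. It has finite order, being a quotient of entire functions of exponential type.

Since $G$ is bounded outside $-1<\operatorname{Re}z<3$, it is constant by the Phragmén–Lindelöf and Liouville theorems. It tends to $0$ at $+\infty$, so $G=0$. Therefore $v_1=v_2$, and $f_1=f_2$ almost everywhere by uniqueness of the spectral representation. ∎

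### The closure of the exceptional set

Following Bohr, introduce one variable $w_p$ for each prime $p\le q$. For $k=\prod p^{n_p}$ write $w^{[k]}=\prod w_p^{n_p}$, and put
$$\mathbf D(w)=\sum_kc_kw^{[k]}.$$
For a Laurent polynomial $R$ and a vector $\theta=(\theta_p)$, let
$$R_\theta(z)=R\big((p^ze^{i\theta_p})_p\big).$$
Thus $\mathbf D_0=D$. If $R\ne0$, then $R_\theta$ is a nonzero exponential sum with distinct real exponents, so its zeros lie in a vertical strip.

**Lemma 3.2.** *An index $H\in(0,M)$ belongs to $\overline{\mathcal E}$ if and only if $\mathbf D_\theta$ has a zero of real part $2H$ for some real $\theta$. One may take this zero to be $2H$ itself. In particular, $1,\dots,M-1\in\overline{\mathcal E}$.*

**Proof.** The imaginary part of a zero can be absorbed into $\theta$. Necessity then follows from Proposition 3.1 and the compactness of the torus.

Conversely, let $\mathbf D_\theta(2H)=0$. Kronecker's theorem gives $\tau_n\to\infty$ with $p^{i\tau_n}\to e^{i\theta_p}$ for all $p\le q$. Then $D(\cdot+i\tau_n)\to\mathbf D_\theta$ locally uniformly. By Hurwitz's theorem, $D$ has non-real zeros whose real parts tend to $2H$.

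The last assertion follows from Lemma 3.1 with $\theta=0$. ∎

## 4 The exceptional set of a filter

### 4.1 Other existing results

**Allan variance.** The closest work we know is that of Greenhall (1998) on clock noise. He shows that the mean square second difference does not in general determine the spectrum when only the second increments are assumed stationary. He also characterizes the spectra having the same Allan variance. In our notation his ambiguity sits at $H=1$, and the identifiability statements for second differences below are essentially his. The mean square third difference is used in the same field under the name of Hadamard variance.

**Inverse problems for regular variation.** Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009, Theorems 2.1 and 2.3) relate the cancellation of a multiplicative convolution to the zeros of a Mellin transform. Their counterexamples have the form (2). Proposition 3.1 is the same principle applied to our kernel.

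**Zeros of exponential sums.** Lemma 3.2, and the triangle criterion used below, are classical (Moreno, 1973; Avellar and Hale, 1980). Alon, Cohen and Vinzant (2024) prove that every real-rooted exponential polynomial comes from a Lee–Yang polynomial. Proposition 4.1 is related in spirit, but it assumes only that one real part is isolated.

To our knowledge, the failure of the usual filters of order at least three and the bound $2^{M-1}$ are new.

### 4.2 The usual filters

**Theorem 4.1.**

**i)** *For first differences, $\mathcal E=\emptyset$. For second differences and for the Daubechies filter of order $2$, $\mathcal E=\{1\}$.*

**ii)** *For third differences, $\overline{\mathcal E}=[1/2,1]\cup[2,\sigma_*/2]$, where $\sigma_*\in(4,5)$ solves $3^\sigma=15+6\cdot2^\sigma$.*

**iii)** *For the finite difference and the Daubechies filter of any order $M\ge3$, $\overline{\mathcal E}$ contains an interval $[H_*,1]$ with $H_*<1$.*

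**iv)** *For the second divided difference on the nodes $0,r,r+r'$, where $r<r'$ are coprime positive integers, $\overline{\mathcal E}\supset[1/2,1]$.*

*The filters in i) determine the spectral density. Those in ii), iii) and iv) do not.*

**Proof.** i) Up to constants, $D(z)$ is $1$, $4-2^z$ and $9-3^z$ respectively.

ii) Here $D(z)=15-6\cdot2^z+3^z$. By Lemma 3.2, $\sigma/2\in\overline{\mathcal E}$ exactly when $15$, $6\cdot2^\sigma$ and $3^\sigma$ satisfy the three triangle inequalities. For $\sigma\in(0,6)$:

- $15\le6\cdot2^\sigma+3^\sigma$ means $\sigma\ge1$;
- $6\cdot2^\sigma\le15+3^\sigma$ means $\sigma\notin(2,4)$, by Lemma 3.1;
- $3^\sigma\le15+6\cdot2^\sigma$ means $\sigma\le\sigma_*$.

iii) Suppose that a prime $p$ and an index $k$ satisfy
$$c_p>0,\qquad c_{np}=0\ \text{ for all }n\ge2,\qquad|c_k|k^2>c_pp^2.\tag{3}$$
Write $\mathbf D_\theta(\sigma)=B_\theta(\sigma)+c_pp^\sigma e^{i\theta_p}$, where $B_\theta$ does not depend on $\theta_p$. Let $\sigma<2$ be close to $2$.

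By Lemma 3.1, $0<D(\sigma)<2c_pp^\sigma$, so $|B_0(\sigma)|<c_pp^\sigma$. On the other hand, $c_kk^\sigma$ is a Fourier coefficient of $\theta\mapsto B_\theta(\sigma)$, so
$$\max_\theta|B_\theta(\sigma)|\ge|c_k|k^\sigma>c_pp^\sigma.$$
By continuity, $|B_\theta(\sigma)|=c_pp^\sigma$ for some $\theta$. A suitable choice of $\theta_p$ then gives $\mathbf D_\theta(\sigma)=0$. It remains to check (3).

For the $M$-th difference, let $p$ be the largest prime not exceeding $M$. Then $p\ge3$ and $c_p>0$, and $M\le2p-1$ by Bertrand's postulate. Moreover,
$$\frac{|c_{p-1}|(p-1)^2}{c_pp^2}=\frac{M+p}{M-p+1}\Big(\frac{p-1}p\Big)^2\ge\frac83\cdot\frac49>1.$$

For the Daubechies filter, $q\ge5$. Let $p\le q$ be the largest prime congruent to $1$ modulo $4$, so that $c_p>0$. For every $x\ge7$ there is such a prime in $(x,2x]$ (Breusch, 1932). Hence $q<2p$ if $p\ge13$, while $q\le11$ if $p=5$. In both cases $q\le3p-2$. Also $c_{2p}=0$, and
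$$\frac{|c_{p-2}|(p-2)^2}{c_pp^2}=\frac{q+p}{q-p+2}\cdot\frac{p-2}p\ge\frac{(2p-1)(p-2)}{p^2}\ge\frac{27}{25}.$$

iv) The weights are proportional to $r'$, $-(r+r')$ and $r$. So $D(z)$ is proportional to
$$r^{z-1}+(r')^{z-1}-(r+r')^{z-1}.$$
The three integers are pairwise coprime and the last two exceed $1$, so the relative phases of the three terms can be chosen freely. Their moduli satisfy the triangle inequalities for $1\le\sigma\le2$.

The final assertion follows from Proposition 3.2. ∎

**Remark 4.1.**

- The set $\mathcal E$ is countable, but the ambiguity affects open families of models. Let $X$ be the sum of a Brownian motion and an independent fBm of any index $H'\in(1/2,1)$. Choose $H\in(1/2,H')$ exceptional for third differences. Then $f\ge c|\xi|^{-2H-1}$ for some $c>0$. Adding $c|\xi|^{-2H-1}\cos(\tau\log|\xi|)$ gives a different spectral density with the same curve.
- We cannot decide whether a given rational index, such as $3/4$, is exceptional for third differences. If it were, $2^{i\tau}$ and $3^{i\tau}$ would both be algebraic, which would contradict the four exponentials conjecture.

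### 4.3 How long must a filter be?

Call a point of $\overline{\mathcal E}$ *thin* if it belongs to no interval of positive length contained in $\overline{\mathcal E}$. Let $\Omega(q)$ be the number of prime factors of $q$, counted with multiplicity.

**Proposition 4.1.** *For a filter of span $q$, the set $\overline{\mathcal E}$ has at most $\Omega(q)$ thin points.*

**Proof.** We attach an irreducible factor of $\mathbf D$ to each thin point, and show that distinct points receive non-proportional factors.

*Step 1: the nearby zeros stay on a line.* Let $\sigma/2$ be thin. By Lemma 3.2, there are a real $\theta^0$ and an irreducible factor $R$ of $\mathbf D$ in $\mathbb C[w]$ with $R_{\theta^0}(\sigma)=0$. Let $\mu$ be the multiplicity of this zero.

Choose a small disc $\Delta$ about $\sigma$, inside $0<\operatorname{Re}z<2M$, whose closure contains no other zero of $R_{\theta^0}$. By Rouché's theorem, for $\theta$ in a small complex ball $\mathcal B$ about $\theta^0$, the function $R_\theta$ has no zero on $\partial\Delta$ and exactly $\mu$ zeros $\zeta_1(\theta),\dots,\zeta_\mu(\theta)$ in $\Delta$.

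On the real points of $\mathcal B$, the functions $\max_l\operatorname{Re}\zeta_l$ and $\min_l\operatorname{Re}\zeta_l$ are continuous. By Lemma 3.2, their ranges are intervals contained in $2\overline{\mathcal E}$, and both contain $\sigma$. Since $\sigma/2$ is thin,
$$\operatorname{Re}\zeta_l(\theta)=\sigma\quad\text{for all $l$ and all real }\theta\in\mathcal B.\tag{4}$$

*Step 2: the factor has a reflection symmetry.* Let $\bar R$ be $R$ with conjugated coefficients, and put $R^*(w)=\bar R\big((p^{2\sigma}/w_p)_p\big)$. For real $\theta$,
$$R^*_\theta(z)=\overline{R_\theta(2\sigma-\bar z)}.\tag{5}$$
By (4) and (5), $R^*_\theta(\zeta_l(\theta))=0$ for real $\theta\in\mathcal B$. The power sums
$$\sum_{l=1}^\mu R^*_\theta(\zeta_l(\theta))^n=\frac1{2\pi i}\oint_{\partial\Delta}R^*_\theta(z)^n\,\frac{R_\theta'(z)}{R_\theta(z)}\,dz,\qquad n\ge1,$$
are holomorphic in $\theta\in\mathcal B$ and vanish for real $\theta$. So they vanish identically. Hence $R^*_\theta(\zeta_l(\theta))=0$ for every $l$ and every complex $\theta\in\mathcal B$.

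Now let $w$ be a zero of $R$ close to $(p^\sigma e^{i\theta^0_p})_p$. It can be written $(p^\sigma e^{i\theta_p})_p$ with a complex $\theta\in\mathcal B$. Then $\sigma$ is one of the $\zeta_l(\theta)$, so $R^*(w)=0$.

A nonempty open subset of an irreducible hypersurface, in the usual topology, is Zariski dense. Thus $R^*$ vanishes at every zero of $R$ with nonzero coordinates. By (5), for every real $\theta$ the zero set of $R_\theta$ is symmetric about the line $\operatorname{Re}z=\sigma$.

*Step 3: one factor cannot serve two points.* Otherwise the zero set of $R_{\theta^0}$ would be symmetric about two distinct vertical lines. It would then be invariant under a nonzero real translation. This is impossible, since it is nonempty and lies in a vertical strip.

*Step 4: counting.* For a nonzero polynomial $R$, let $\operatorname{top}(R)$ be the largest $k$ such that $w^{[k]}$ occurs in $R$. This function is multiplicative, and it is at least $2$ on nonconstant polynomials. Since $c_q=-\alpha_0\alpha_q\ne0$, we have $\operatorname{top}(\mathbf D)=q$. So $\mathbf D$ has at most $\Omega(q)$ irreducible factors. ∎

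We now construct the extremal filters. Let $U$ be the dilation $Ug(u)=g(2u)$, and put
$$P_M=\prod_{j=1}^{M-1}(4^j-U)\,(1-\cos).$$
This is Richardson extrapolation applied to $1-\cos u$. The point to check is that $P_M$ is nonnegative. The induction below is adapted from the one that Bauer, Rutishauser and Stiefel (1963) use for the error kernel of Romberg quadrature.

**Lemma 4.1.** *There is a filter of order $M$ and span $2^{M-1}$ with $|A|^2=2P_M$. Its Dirichlet polynomial is $\prod_{j=1}^{M-1}(4^j-2^z)$.*

**Proof.** The function $P_M$ is a cosine polynomial of degree $2^{M-1}$. Since $Uu^{2j}=4^ju^{2j}$, its zero at the origin has order exactly $2M$.

We show by induction that $P_M$ is nondecreasing on $[0,\pi]$. This is clear for $M=1$. From $(Ug)''=4U(g'')$ we get
$$P_{M+1}''=4^M\prod_{j=0}^{M-1}(4^j-U)\cos=4^M(U-1)P_M .$$
Therefore
$$4^{-M}P_{M+1}'(u)=\frac12\int_0^{2u}P_M-\int_0^uP_M.$$
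For $0\le u\le\pi/2$ this is nonnegative, by the monotonicity of $P_M$.

For $u=\pi-y$ with $0<y\le\pi/2$, the symmetry of $P_M$ about $\pi$ turns the right side into
$$\int_{\pi-y}^\pi P_M-\frac12\int_0^{2y}P_M .$$
This is nonnegative as well. Indeed, the mean of $P_M$ on $[\pi-y,\pi]$ is at least its mean on $[0,\pi]$, which is at least its mean on $[0,2y]$.

Thus $P_M\ge0$, and the Fejér–Riesz theorem provides a real filter of span $2^{M-1}$ with $|A|^2=2P_M$. The formula for $D$ follows from (1). ∎

**Theorem 4.2.** *Consider a filter satisfying A$(M,q)$.*

**i)** *Either $\mathcal E$ is dense in some interval, or*
$$\{1,\dots,M-1\}\subset\mathcal E\qquad\text{and}\qquad\#\mathcal E\le\Omega(q).$$
*In particular, if $q<2^{M-1}$, then $\mathcal E$ is dense in some interval.*

**ii)** *If $q=2^{M-1}$, then $\mathcal E$ is finite if and only if $|A|^2$ is proportional to $P_M$. Such filters exist for every $M$. They have $\mathcal E=\{1,\dots,M-1\}$, and they determine the spectral density.*

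**Proof.** i) If $\overline{\mathcal E}$ contains no interval, all its points are thin. By Proposition 4.1 it then has at most $\Omega(q)$ elements, so it equals $\mathcal E$. It contains $1,\dots,M-1$ by Lemma 3.2. Hence $q\ge2^{\Omega(q)}\ge2^{M-1}$.

ii) Suppose that $q=2^{M-1}$ and that $\mathcal E$ is finite. The proof of Proposition 4.1 gives $M-1$ non-proportional irreducible factors of $\mathbf D$. Each must have $\operatorname{top}(R)=2$, and there can be no other nonconstant factor. So $D$ is a polynomial of degree $M-1$ in $2^z$.

By Lemma 3.1, $D$ vanishes at $z=2,\dots,2M-2$. Hence it is proportional to $\prod_j(4^j-2^z)$, and $|A|^2$ is proportional to $P_M$ by (1).

Conversely, Lemma 4.1 provides such a filter. The zeros of its Dirichlet polynomial are $2j+2\pi in/\log2$, with $1\le j\le M-1$ and $n\in\mathbb Z$. Propositions 3.1 and 3.2 complete the proof. ∎

**Remark 4.2.**

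- Raising the order does not help. If $K\le M$ is a positive integer and $\mathcal E\cap(0,K)$ is nowhere dense, Proposition 4.1 gives $q\ge2^{K-1}$.
- The bound does not apply to the weaker requirement $\mathcal E\cap(0,1)=\emptyset$ of Proposition 3.2. We have not determined the shortest span for that requirement.
- These results concern the mean curve. Processes with the same curve and different densities have different laws, and other statistics may separate them.

## 5 Pointwise estimation of the spectral density

Fix $M\ge2$ and a filter with $|A|^2=2P_M$. For $M=2$ this is the second difference considered by Bardet, Bertrand and Billat (2008). As in their Section 3, the path is observed continuously, here on $[0,T]$.

Let $\rho$ be a smooth probability density supported in $[0,1/2]$. For $0<a\le T/(2q)$, define the quadratic variation
$$V_T(a)=\frac1T\int\rho(b/T)\,Q(a,b)^2\,db .$$
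Fix a frequency $\xi_0>0$ and an even smooth function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$. For $\lambda\ge1$ put $\kappa(t)=\chi(t/\lambda)\cos(\xi_0t)$. Define $\beta_k$ by
$$\sum_{k\ge0}\beta_kw^k=\prod_{j=1}^{M-1}(4^j-w)^{-1},$$
so that $|\beta_k|\le C4^{-k}$. Let $n$ be the largest integer with $2^n\lambda\le T/(2q)$. The estimator is
$$\widehat f_T(\xi_0)=-\frac1{2\pi}\sum_{k=0}^n\beta_kS_k,\qquad S_k=\int_0^\infty\kappa(t)\,V_T(2^kt)\,dt.$$

**Lemma 5.1.** *Under (F2), if $1\le\lambda\le T/(2q)$, then $\operatorname{Var}S_0\le C\lambda/T$. The constant depends on $f$ only through $\bar f$.*

**Proof.** Let $K(x)=\int_0^\infty\kappa(t)e^{ixt}dt$. Then $\|K\|_2^2\le C\lambda$. Integration by parts shows that $K$ and $K''$ are bounded on $[-\xi_0/2,\xi_0/2]$, uniformly in $\lambda$. The Gaussian fourth-moment formula gives
$$\operatorname{Var}S_0=2\iint|\widehat\rho(T(\xi-\eta))|^2\,|B(\xi,\eta)|^2f(\xi)f(\eta)\,d\xi\,d\eta,$$
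where
$$B(\xi,\eta)=\int_0^\infty\kappa(t)A(t\xi)\overline{A(t\eta)}\,dt=\sum_{j,l}\alpha_j\alpha_lK(j\xi-l\eta).$$
The function $g=(1\wedge\xi^2)\bar f$ lies in $L^1\cap L^2$, because $H_0<3/4$. By Young's inequality,
$$\iint|\widehat\rho(T(\xi-\eta))|^2g(\xi)g(\eta)\,d\xi\,d\eta\le C/T.\tag{6}$$
Put $\epsilon=\xi_0/(10q)$ and split the plane into three regions.

- If $|\xi-\eta|\ge\epsilon$, use $|B|\le C\lambda^3(1\wedge|\xi|)(1\wedge|\eta|)$ and $|\widehat\rho(T(\xi-\eta))|^2\le CT^{-7}$. The contribution is at most $C/T$.
- If $|\xi-\eta|<\epsilon$ and $|\xi|\le2\epsilon$, then $|B|\le C|\xi\eta|$. Indeed, $B$ vanishes on both axes, and $\partial_\xi\partial_\eta B$ is bounded on $[-2\epsilon,2\epsilon]\times[-3\epsilon,3\epsilon]$. So (6) applies.
- If $|\xi-\eta|<\epsilon$ and $|\xi|>2\epsilon$, then $|\eta|>\epsilon$. The terms with $j=l$ are bounded, and (6) applies to them. For $j\ne l$, bound $f$ by a constant and integrate first with $\xi-\eta$ fixed. This gives at most $C\|K\|_2^2/T\le C\lambda/T$. ∎

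**Theorem 5.1.** *Suppose that $f$ satisfies (F1) and (F2), and is Hölder of order $s>0$ near $\xi_0$. With $\lambda=T^{1/(2s+1)}$,*
$$\mathbb E\big|\widehat f_T(\xi_0)-f(\xi_0)\big|^2=O\big(T^{-2s/(2s+1)}\big)\qquad(T\to\infty).$$

**Proof.** *Variance.* For $k\ge0$, the process $2^{-kH_0}X(2^k\cdot)$ has spectral density
$$f_k(\xi)=2^{-k(2H_0+1)}f(2^{-k}\xi)\le\bar f(\xi).$$
For $k\le n$, Lemma 5.1 applied to this process with horizon $2^{-k}T$ gives $\operatorname{Var}S_k\le C2^{k(4H_0+1)}\lambda/T$. Since $H_0<3/4$, the series $\sum_k4^{-k}2^{k(2H_0+1/2)}$ converges. Minkowski's inequality yields $\operatorname{Var}\widehat f_T(\xi_0)\le C\lambda/T$.

*Bias.* Put
$$\Phi(\xi)=\frac\lambda2\big[\widehat\chi(\lambda(\xi-\xi_0))+\widehat\chi(\lambda(\xi+\xi_0))\big],$$
$$J_k=\int_0^\infty\kappa(t)v(2^kt)\,dt=2^{2kH_0}\int\big(\Phi(0)-\Phi(\xi)\big)f_k(\xi)\,d\xi .$$
Since $\widehat\chi$ is a Schwartz function and $\Phi$ is even, we have $\|\Phi\|_1\le C$ and $|\Phi(0)|\le C\lambda^{-s}$. We also have $|\Phi(0)-\Phi(\xi)|\le C\lambda^{-s}\xi^2$ for $|\xi|\le\xi_0/2$. Hence $|J_k|\le C2^{2kH_0}$.

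Moreover, $\widehat\chi$ has integral $2\pi$ and all its higher moments vanish. Taylor's formula at $\xi_0$ therefore gives $J_0=-2\pi f(\xi_0)+O(\lambda^{-s})$.

Finally, $\mathbb EV_T=\mathcal V=\prod_j(4^j-U)v$, and
$$\sum_{k=0}^n\beta_kU^k\prod_{j=1}^{M-1}(4^j-U)=1+\sum_{k=n+1}^{n+M-1}e_kU^k,\qquad|e_k|\le C4^{-n}.$$
So the bias is
$$O\big(\lambda^{-s}+2^{-n(2-2H_0)}\big)=O\big(\lambda^{-s}+(\lambda/T)^{1/2}\big).$$
The choice of $\lambda$ completes the proof. ∎

**Remark 5.1.** For $s=2$ the error is of order $T^{-2/5}$, the rate approached by the wavelet estimator of Bardet and Bertrand (2010). Thus a single scale does not localize in frequency, but a signed combination of scales does. Their estimator also applies to random observation times, which Theorem 5.1 does not cover.

## 6 Numerical applications

The decimal values below are illustrations and are not used in any proof.

### A process that imitates fractional Brownian motion

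Newton's method gives a zero of $15-6\cdot2^z+3^z$ at $z\simeq1.024+8.928\,i$. Let $H\simeq0.512$ and $\tau\simeq8.928$ be the corresponding exact values, and consider
$$f(\xi)=|\xi|^{-2H-1}\big(1+\cos(\tau\log|\xi|)\big).$$
Its positive zeros form a geometric progression of ratio $e^{2\pi/\tau}\simeq2.02$, so it vanishes about once per octave. Yet its third differences have the same variance as those of an fBm of index $H$, at every scale.

### The extremal filter of order three

We have $P_3(u)=8(1-\cos u)^3(3+\cos u)$. Up to a constant, one may therefore take $A(u)=(1-e^{iu})^3(1+\gamma e^{iu})$ with $\gamma=3-2\sqrt2$, that is,
$$\alpha\simeq(1,\ -2.8284,\ 2.4853,\ -0.4853,\ -0.1716).$$
This filter has one more coefficient than the third difference, and its only exceptional indices are $1$ and $2$. For the process above, its normalized curve $a^{-2H}\mathcal V(a)$ oscillates by about $3\%$ on either side of its mean.
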